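# Decidability Limits for the Verification of Relational Properties of Pointer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational property can be verified without self-composition by giving each run its own memory state in the verification conditions. We determine how far this method can be automated for pointer programs without arithmetic, over finite address spaces of arbitrary size. Assertions may describe each memory in monadic second-order logic, and may state that two memories agree on a region. Such assertions are decidable for three memories and undecidable for four. More precisely, a graph of permitted agreements gives a decidable logic exactly when it has no cycle of length at least four. Hence the verification conditions of Blatter, Kosmatov, Prevosto and Le Gall are decidable for up to three runs, if annotations use agreement only positively. They remain so after adding either old values in postconditions or relational contracts for aligned calls. With both features, verification is undecidable for two runs of a single call.

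## 1 Introduction

Deductive verification reduces the correctness of an annotated program to the validity of logical formulas, produced by a verification condition generator (VCGen). A *relational property* concerns several runs at once. Non-interference involves two runs, transitivity of a comparison three, and associativity of an operation four.

Blatter, Kosmatov, Prevosto and Le Gall [5] verify such properties by nesting calls to an ordinary VCGen. Each run has its own memory state, so no code is transformed and no separation between the runs has to be specified. They prove the method sound for any number of runs and leave the resulting formulas to a prover. They also announce two extensions, later realized in [6]: postconditions that refer to old values, and relational properties used as hypotheses.

*Motivation.* For a single run, automation has a classical foundation. Without arithmetic, a memory state is just a unary function on addresses, and the monadic second-order (MSO) theory of one unary function is decidable [15]. This logic expresses reachability, sharing and separation. Two unary functions that may be freely composed already give an undecidable theory [8].

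Relational specifications typically lie between these cases. They follow pointers within one memory, and link different memories by saying that they agree on a region. Neither classical result settles this case.

**Example 1 (Motivating Example).** Write $\sigma=_A\tau$ when the states $\sigma$ and $\tau$ agree at all addresses in $A$. Consider the swap program of [5],

$$x_3:=*x_1;\quad *x_1:=*x_2;\quad *x_2:=x_3 .$$

If $A$ contains $x_1$, $x_2$ and the cells they point to, then initial states with $\sigma_1=_A\sigma_2$ lead to final states with $\sigma_1'=_A\sigma_2'$. Our decision procedure covers this non-interference property, together with any MSO description of the shape of each memory.

Now replace the swap by a call to a procedure known only by its contract: it writes only to $A$, and the new contents of $A$ depend only on the old contents of $A$. The hypotheses available after two calls form a square:

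$$
\begin{array}{ccc}
\sigma_1 & =_A & \sigma_2\\
=_{\bar A} & & =_{\bar A}\\
\sigma_1' & =_A & \sigma_2'
\end{array}
$$

Here $\bar A$ is the complement of $A$. We show that reasoning from this square is undecidable, whereas reasoning from any three of its sides is decidable. ∎

*Approach.* We associate with an assertion a graph, whose vertices are memory states and whose edges are agreements. Along a cycle of length four, we force a grid without ever composing two different memories. For three memories, we introduce their pointwise majority as a new memory, which turns the triangle into a star. We then eliminate the leaves one at a time, replacing each by an MSO formula and counting constraints on its neighbor.

*Contributions.* For programs without arithmetic and finite address spaces of arbitrary size, we prove:

- a classification of all agreement graphs: satisfiability is decidable exactly when there is no cycle of length at least four (Theorems 1 and 2);
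- for positive annotations, decidability of the verification conditions of [5] for three runs, even with one of the two extensions as defined in Section 5, and undecidability for four runs (Theorem 3);
- that with both extensions, no effective method is sound and complete for modular verification, even for two runs and the fixed contract of Example 1 (Theorem 4).

*Outline.* Section 2 defines programs and assertions. Section 3 proves the lower bound, and Section 4 gives the matching decision procedure. Section 5 applies both to verification conditions. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Syntax and Semantics of the Pointer Fragment

### 2.1 States and Commands

*Pointer programs* are the programs of the language $\mathcal L$ of [5] that use neither arithmetic operators nor order comparisons. Location $x_i$ has address $i$. In a state $\sigma$, the expressions $n$, $x_i$, $*x_i$ and $\&x_i$ have values $n$, $\sigma(i)$, $\sigma(\sigma(i))$ and $i$. Tests are Boolean combinations of equalities. Commands are skip, direct and indirect assignments, sequences, assertions, conditionals, loops annotated with invariants, and calls to parameterless, possibly recursive, procedures.

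We work over an address space $D=\{0,\dots,N-1\}$, where $N\ge1$ exceeds all numerals and location indices in use. A *state* is a function $\sigma:D\to D$. Pointer programs never leave $D$. The size $N$ is not fixed: *satisfiable* means satisfiable for some $N$, and *valid* means valid for all $N$. This differs from [5], where $D=\mathbb N$; see Remark 1.

### 2.2 Assertions and Agreement Graphs

Assertions may have free address variables and free set variables, called *parameters*. Parameters are shared by all annotations of a verification problem. A *ground term* is built from numerals and address parameters by applying any of the states, as in $\sigma_1(\sigma_2(3))$.

**Definition 1 (Assertion).** A formula *local to* $\sigma_i$ is an MSO formula over $D$ with the following atoms:

- $t=t'$ and $t\in X$, where $t,t'$ are built from bound address variables and ground terms by applying $\sigma_i$;
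- *comparisons* $\sigma_j(z)=\sigma_k(z)$, where $j\ne k$ and $z$ is a bound variable.

An *assertion* over $\sigma_1,\dots,\sigma_n$ is a Boolean combination of local formulas and of Presburger constraints on the cardinalities of set parameters.

Thus $\sigma_j=_A\sigma_k$ abbreviates $\forall z.\ z\in A\Rightarrow\sigma_j(z)=\sigma_k(z)$. We also use labelings of $D$ by a fixed finite set. They stand for set parameters that are required to partition $D$.

An occurrence of an atom is *positive* if it lies under an even number of negations, once all connectives are expressed by $\wedge,\vee,\neg$. Otherwise it is *negative*. An assertion is *positive* if all its comparisons occur positively. This does not restrict the other atoms.

**Definition 2 (Agreement Graph).** The *agreement graph* of an assertion has its states as vertices. It has an edge between $\sigma_j$ and $\sigma_k$ when a comparison of these states occurs positively. For a graph $G$, $\mathrm{SAT}(G)$ is the satisfiability problem for assertions whose agreement graph is a subgraph of $G$.

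A *long cycle* is a simple cycle of length at least four. It may have chords.

## 3 Undecidability for Four Memory States

A *domino system* is a finite set $\Delta$ with two relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$. A *tiling* of $\mathbb Z^2$, or of a torus $(\mathbb Z/M)^2$, is a map $\theta$ into $\Delta$ such that, for all $z$,

$$(\theta(z),\theta(z+(1,0)))\in \mathit{Hor}\qquad\text{and}\qquad(\theta(z),\theta(z+(0,1)))\in \mathit{Ver}.$$

It is undecidable whether a domino system tiles some torus [11]. The systems that do are recursively enumerable, so the systems that do not are not.

Fix a domino system. We use a set parameter $A$ and two labelings $\ell,\ell':D\to\Delta$. For $a,b\in\{0,1\}$, let

$$\Theta_{ab}(\sigma)\ \triangleq\ \forall z.\ \big(z\in A\Leftrightarrow\sigma(z)\notin A\big)\ \wedge\ \sigma^4(z)=z\ \wedge\ \big(z\in A\Rightarrow\kappa_{ab}\big),$$

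where

$$
\begin{aligned}
\kappa_{00}&\triangleq \ell'(\sigma^2(z))=\ell(z), &
\kappa_{10}&\triangleq (\ell'(z),\ell(\sigma^2(z)))\in \mathit{Hor},\\
\kappa_{01}&\triangleq (\ell'(z),\ell(\sigma^2(z)))\in \mathit{Ver}, &
\kappa_{11}&\triangleq \mathit{true}.
\end{aligned}
$$

The partition conditions for $\ell,\ell'$ are included in $\Theta_{00}$. Define

$$
\Phi\ \triangleq\ \bigwedge_{a,b}\Theta_{ab}(\sigma_{ab})\ \wedge\ \bigwedge_b\sigma_{0b}=_A\sigma_{1b}\ \wedge\ \bigwedge_a\sigma_{a0}=_{\bar A}\sigma_{a1}. \tag{1}
$$

The agreement graph of $\Phi$ is the square of Example 1.

**Lemma 1.** *The assertion $\Phi$ is satisfiable if and only if the domino system tiles some torus.*

*Proof.* Take a model of $\Phi$. Each $\sigma_{ab}$ is a permutation exchanging $A$ and $\bar A$, so $A$ is nonempty. By the agreements, the restriction of $\sigma_{ab}$ to $A$ depends only on $b$, and its restriction to $\bar A$ depends only on $a$. Call these bijections $u_b:A\to\bar A$ and $v_a:\bar A\to A$.

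The permutation $r_{ab}=v_au_b$ is the restriction of $\sigma_{ab}^2$ to $A$, so $r_{ab}^2=\mathrm{id}$. Put $r=r_{00}$, $h=r_{10}r$ and $w=r_{01}r$. Then

$$h=r_{10}r_{00}^{-1}=v_1v_0^{-1}=r_{11}r_{01}^{-1}.$$

Thus $hr=r_{10}$, $wr=r_{01}$ and $hwr=r_{11}$. Each of these squares to the identity, so $rgr=g^{-1}$ for $g\in\{h,w,hw\}$. It follows that

$$h^{-1}w^{-1}=(rhr)(rwr)=r(hw)r=w^{-1}h^{-1}.$$

Hence $h$ and $w$ commute.

For $z\in A$, condition $\kappa_{00}$ gives $\ell'(rz)=\ell(z)$. Conditions $\kappa_{10}$ and $\kappa_{01}$ at the address $rz$ then give $(\ell(z),\ell(hz))\in\mathit{Hor}$ and $(\ell(z),\ell(wz))\in\mathit{Ver}$. Choose $z_0\in A$ and a common multiple $M$ of the orders of $h$ and $w$. Then $(i,j)\mapsto\ell(h^iw^jz_0)$ tiles $(\mathbb Z/M)^2$.

Conversely, let $\theta$ tile $A=(\mathbb Z/M)^2$. Let $D$ consist of $A$ and a disjoint copy $\{\bar z\mid z\in A\}$, and set

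$$\sigma_{ab}(z)=\overline{(0,b)-z},\qquad\sigma_{ab}(\bar z)=z+(a,0),\qquad\ell(z)=\theta(z),\qquad\ell'(z)=\theta(-z).$$

Label the copy arbitrarily. The four agreements hold. On $A$ we have $\sigma_{ab}^2(z)=(a,b)-z$, which gives $\kappa_{ab}$ and $\sigma_{ab}^4(z)=z$. The last equation extends to $\bar A=\sigma_{ab}(A)$. ∎

**Theorem 1 (Lower Bound).** *If $G$ has a long cycle, then $\mathrm{SAT}(G)$ is undecidable. This holds even for positive conjunctions of first-order formulas with one universal quantifier each.*

*Proof.* Lemma 1 handles a cycle of length four. For a longer cycle, replace $\sigma_{00}=_A\sigma_{10}$ in (1) by a chain $\sigma_{00}=_A\tau_1=_A\dots=_A\tau_m=_A\sigma_{10}$ through new states. ∎

*Remark 1.* Theorem 1 also holds for $D=\mathbb N$. With $\mathbb Z^2$ in place of the torus, the same proof shows that $\Phi$ has a model on $\mathbb N$ exactly when the system tiles the plane. This is undecidable [4]. The decision procedure below is proved only for finite $D$.

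## 4 A Decision Procedure for Relational Assertions

Call an MSO formula $\varphi(\sigma,\vec X)$ *pure* if it mentions only one state and set parameters. It has no comparisons, numerals or address parameters.

### 4.1 Automata for One Memory State

A *forest* on $D$ is a partial function without cycles, mapping each child to its parent. Its roots are the addresses where it is undefined. Nodes are labeled by their membership in the set parameters.

A *threshold automaton* has a finite set $Q$ of control states and a threshold $K\ge1$. The *profile* of a set of nodes records, for each $p\in Q$, how many of them have control state $p$, capped at $K$. The unique *run* $q:D\to Q$ is computed bottom-up: $q(z)$ is a given function of the label of $z$ and the profile of its children. Acceptance depends on the profile of the roots.

We use the standard fact that every MSO formula on finite unordered labeled forests can be effectively translated into an equivalent threshold automaton (see [7]; a forest is treated as a tree with an extra root).

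Let $g$ be a forest, and let $T$ contain exactly one node of each of its trees. The pair $(g,T)$ *encodes* the state that extends $g$ by mapping each root to the $T$-node of its tree. Every state $\sigma$ has an encoding: choose a set $S$ with one address on each cycle, delete the edges leaving $S$, and let $T=\sigma(S)$.

The encoded state is MSO-definable from $(g,T)$. So, for a pure formula $\varphi$, we can compute an automaton $\mathcal A_\varphi$ accepting exactly the encodings of the models of $\varphi$.

### 4.2 Reduction to Agreements

We first show that disagreements can be witnessed by a bounded number of colors.

**Lemma 2 (Coloring).** *Given pure formulas $\varphi_1,\dots,\varphi_n$, one can compute a number $\gamma$ with the following property. Suppose that $\varphi_i(\sigma_i,\vec X)$ holds over $D$ for all $i$. Then there are states $\tau_i$ satisfying $\varphi_i(\tau_i,\vec X)$ over $D$, and a map $\chi:D\to\{1,\dots,\gamma\}$, such that for all $j,k,z$,*

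$$\sigma_j(z)=\sigma_k(z)\iff\tau_j(z)=\tau_k(z)\iff\chi(\tau_j(z))=\chi(\tau_k(z)).$$

*Proof.* Give the automata $\mathcal A_{\varphi_i}$ a common threshold $K$, and let $m$ be their total number of control states. Fix an encoding $(g_i,T_i)$ of each $\sigma_i$, with accepting run $q_i$.

The *type* of an address is the tuple of the profiles of its children in $g_1,\dots,g_n$. Select $n$ addresses of each type, or all of them if there are fewer, and call them *hubs*. There are at most $\eta=n(K+1)^m$ hubs.

An *arc* is a pair $(z,B)$, where $B$ is a maximal set of indices $i$ with the same value $\sigma_i(z)$. This value is its *target*. The arc is *protected* if, for some $i\in B$, one of the following holds:

1. $z$ lies on a cycle of $\sigma_i$;
2. $z$ is reachable from a hub in zero or more steps of $\sigma_i$;
3. among the children of its parent in $g_i$ that have control state $q_i(z)$, the address $z$ is one of the $K$ least.

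An address is the target of at most $d=n+n\eta+Km$ protected arcs. Indeed, for each $i$, it has at most one predecessor on a cycle, and at most one further predecessor on the path from each hub.

Consider in turn each unprotected arc $(z,B)$ whose target is not a hub. Redirect it to a hub of the same type as its target, avoiding the current targets of the other arcs leaving $z$. This is possible, since there are $n$ such hubs and at most $n-1$ other arcs. Let $\tau_i$ be the resulting states. The first equivalence holds by construction.

We check that $\tau_i$ satisfies $\varphi_i$. By (1), the modified graph $g_i'$ has the same roots as $g_i$. It is a forest: a cycle would contain a redirected edge, hence a hub, but by (2) each hub keeps its path to a root. By (1) again, each node of $T_i$ keeps its path to its root. So $(g_i',T_i)$ encodes $\tau_i$.

All profiles are unchanged. If an address had at least $K$ children in control state $p$, then $K$ of them remain, by (3). If it had fewer, it loses none. It also gains none, because the old target of a redirected child in control state $p$ had at least $K$ such children, and so has a different type. Thus $q_i$ is still an accepting run.

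Finally, join two addresses if they are now the targets of different arcs leaving a common address. An address that is not a hub has at most $d(n-1)$ neighbors. Give each hub a private color and color the other addresses greedily. This uses at most $\gamma=\eta+d(n-1)+1$ colors and gives the second equivalence. ∎

**Definition 3 (System).** A *system* over a graph $G$ is a conjunction of a pure formula $\varphi_i(\sigma_i,\vec X)$ for each vertex, an agreement $\sigma_j=_{X_{jk}}\sigma_k$ for each edge, and a Presburger constraint on the cardinalities of $\vec X$. The sets $X_{jk}$ belong to $\vec X$.

**Lemma 3 (Normal Form).** *From an assertion with agreement graph $G$, one can compute finitely many systems over $G$ such that the assertion is satisfiable if and only if one of them is.*

*Proof.* Replace the numerals by pairwise distinct address parameters, and require $|D|$ to exceed the largest numeral. This preserves satisfiability, because assertions without numerals are invariant under permutations of $D$. Name all ground terms by parameters, using equations $a'=\sigma_i(a)$. Then represent address parameters by singleton sets.

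Replace each positive occurrence of $\sigma_j(z)=\sigma_k(z)$ by $z\in X_{jk}$, and each negative occurrence by $z\in Y_{jk}$, using new parameters. Add the conditions

$$\sigma_j=_{X_{jk}}\sigma_k\quad\text{for each edge of }G,\qquad\forall z\notin Y_{jk}.\ \sigma_j(z)\ne\sigma_k(z)\quad\text{for each pair.}\tag{2}$$

The result implies the previous formula by monotonicity. Conversely, a model of the previous formula extends to it, taking $X_{jk}$ and $Y_{jk}$ to be the exact agreement set.

Put the Boolean combination in disjunctive form. In each disjunct, group the conjuncts other than (2) into pure formulas $\varphi_i$ and a cardinality constraint. Compute $\gamma$ by Lemma 2, and introduce labelings $\chi,\chi_1,\dots,\chi_n$ with $\gamma$ values. Replace the second part of (2) by the pure formulas

$$\forall z.\ \chi_i(z)=\chi(\sigma_i(z))\qquad\text{and}\qquad\forall z\notin Y_{jk}.\ \chi_j(z)\ne\chi_k(z).$$

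They imply the conditions they replace. By Lemma 2, they preserve satisfiability. ∎

### 4.3 Elimination of a Memory State

**Lemma 4 (Projection).** *Let $\varphi(\sigma,\vec X)$ be pure and let $A$ belong to $\vec X$. One can compute a pure formula $\psi$ and a Presburger constraint $\pi$ such that, for all $D$, $\tau$ and $\vec X$,*

$$\exists\sigma.\ \sigma=_A\tau\wedge\varphi(\sigma,\vec X)\quad\iff\quad\exists\vec Y.\ \psi(\tau,\vec X,\vec Y)\wedge\pi(|\vec Y|).$$

*Proof.* Let $\mathcal A_\varphi$ have control states $Q$ and threshold $K$. The parameters $\vec Y$ describe sets $S$ and $T$, a labeling $q:D\to Q$, and labelings $m_p:D\to\{0,\dots,K\}$ for $p\in Q$.

The edges $z\to\tau(z)$ with $z\in A\setminus S$ are *fixed*. The addresses outside $A\cup S$ are *free*: their parents remain to be chosen. Let $F_p$ be the set of free addresses labeled $p$, and include these sets in $\vec Y$. The value $m_p(z)$ is meant to be the number of children of $z$ in $F_p$, capped at $K$. We impose four conditions.

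**(a)** The fixed edges form a forest on $D$, whose trees we call *fragments*. For $r\in S\cap A$, the address $\tau(r)$ belongs to $T$ and to the fragment of $r$.

**(b)** The labeling $q$ obeys the transition function at each $z$, counting its fixed children and $m_p(z)$ further children in each control state $p$. The profile of $S$ is accepting.

**(c)** For each $p$, we have $|F_p|\ge\sum_zm_p(z)$, with equality unless $m_p(z)=K$ for some $z$.

The root of a fragment is either in $S$ or free. The *sort* of the fragment is a new symbol $\top$ in the first case, and the control state of its root in the second. Write $p\rightsquigarrow s$ if some fragment of sort $s$ contains an address $z$ with $m_p(z)\ge1$.

**(d)** If $F_p\neq\emptyset$, there is a $\rightsquigarrow$-path from $p$ to $\top$.

Conditions (a), (b) and (d) are MSO properties of $\tau,\vec X,\vec Y$. Condition (c) is a Presburger constraint. Together with the definitions of the sets $F_p$, they give $\psi$ and $\pi$.

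*Necessity.* Given $\sigma$, choose $S$ with one address on each cycle, outside $A$ whenever possible. Take the corresponding encoding, its run, and the actual capped counts $m_p$. If $r\in S\cap A$, its whole cycle lies in $A$, which gives (a). Conditions (b) and (c) are immediate. For (d), follow the path from a free address to its root in $S$, recording the sorts of the fragments visited.

*Sufficiency.* An *attachment* $\alpha$ assigns a parent to each free address, so that

$$\min\big(K,\ |F_p\cap\alpha^{-1}(z)|\big)=m_p(z)\quad\text{for all }p,z.$$

Attachments exist by (c). Suppose that one of them, together with the fixed edges, has no cycle. It then gives a forest with roots $S$, which is accepted by (b). This forest and $T$ encode a state satisfying $\varphi$. The state agrees with $\tau$ on $A\setminus S$ by construction, and on $A\cap S$ by (a).

It remains to find an attachment without cycles. Call an attachment *optimal* if it has the least possible number of cycles, and suppose that this number is positive. By (a), every cycle contains a free address. Choose an optimal $\alpha$ and a free address $u$ on one of its cycles, so that the $\rightsquigarrow$-distance from $p=q(u)$ to $\top$ is least. This distance is finite by (d). Let $p\rightsquigarrow s$ start a shortest path, witnessed by an address $z$.

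Then *$z$ lies on no cycle of any optimal attachment*. Otherwise the root of its fragment would lie on that cycle too. That root would be free, with control state $s$, which is closer to $\top$ than $p$.

Since $m_p(z)\ge1$, some $v\in F_p$ has $\alpha(v)=z$. As $z$ is on no cycle, neither is $v$, so $v\ne u$. Exchange the parents of $u$ and $v$:

$$\alpha'(u)=z,\qquad\alpha'(v)=\alpha(u).$$

This is again an attachment, since $q(u)=q(v)$. The old cycle through $u$ is destroyed. A new cycle must contain $u$ or $v$. The path from $v$ now follows the old cycle up to $u$, so a new cycle contains $u$ in either case, and therefore contains $z$.

There is thus at most one new cycle. If there is none, $\alpha$ was not optimal. If there is one, $\alpha'$ is optimal and has $z$ on a cycle. Both cases are contradictions. ∎

We can now establish the main result.

**Theorem 2 (Dichotomy).** *The problem $\mathrm{SAT}(G)$ is decidable if and only if $G$ has no long cycle. A single algorithm handles all such graphs. In particular, satisfiability is decidable for all assertions over at most three states.*

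*Proof.* By Theorem 1 and Lemma 3, it suffices to decide systems over a graph $G$ without long cycles. A 2-connected graph with at least four vertices has a long cycle. So each block of $G$ is a vertex, an edge or a triangle.

For each triangle $\{i,j,k\}$, introduce a new state $\mu$ with pure formula *true*. Replace the three agreements of the triangle by

$$\sigma_i=_{X_{ij}\cup X_{ik}}\mu,\qquad\sigma_j=_{X_{ij}\cup X_{jk}}\mu,\qquad\sigma_k=_{X_{ik}\cup X_{jk}}\mu,\tag{3}$$

naming the unions by new parameters. Conditions (3) imply the original agreements. Conversely, given the original agreements, let $\mu(z)$ be the value occurring at least twice among $\sigma_i(z),\sigma_j(z),\sigma_k(z)$, or any value if there is none. Then (3) holds. With every triangle replaced by a star, the graph is acyclic.

While at least two states remain, choose a state $\sigma$ of degree at most one. If it is isolated, join it to another state by an agreement on the empty set. Now $\sigma$ occurs only in its pure formula and in one agreement $\sigma=_A\tau$. Apply Lemma 4, conjoin $\psi$ to the pure formula of $\tau$, and conjoin $\pi$ to the cardinality constraint. This gives an equisatisfiable system over an acyclic graph with one vertex fewer.

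For the last state, apply Lemma 4 with $A=\emptyset$ and $\tau$ the identity. What remains is an MSO formula about sets alone, with a Presburger constraint. Translate this formula into a threshold automaton on forests without edges. Acceptance is then a Presburger condition on the sizes of the Venn regions of the parameters. Satisfiability thus reduces to Presburger arithmetic. ∎

## 5 Verification of Relational Properties

### 5.1 Verification Conditions

The VCGen of [5] computes a formula $\mathcal T_c(c,\sigma,f)$ ensuring that $f$ holds after running $c$ from $\sigma$. Its main cases are:

$$
\begin{array}{ll}
\text{assignment:}&\forall\sigma'.\ \sigma'=\sigma[t/t']\Rightarrow f(\sigma'),\\
\text{call:}&\mathit{pre}(\sigma)\Rightarrow\forall\sigma'.\ \mathit{post}(\sigma')\Rightarrow f(\sigma'),\\
\text{loop with test }b:&\mathit{inv}(\sigma)\Rightarrow\forall\sigma'.\ \mathit{inv}(\sigma')\wedge\neg b(\sigma')\Rightarrow f(\sigma').
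\end{array}
$$

Here $\sigma[t/t']$ stores $t'$ at address $t$, and both are ground terms over $\sigma$. Sequences compose, and conditionals give one guarded conjunct per branch.

For a relational property $\{\hat P\}\,c_1\sim\dots\sim c_n\,\{\hat Q\}$, the main condition states that $\hat P$ implies $n$ nested applications of $\mathcal T_c$, ending in $\hat Q$. Auxiliary conditions check assertions, callee preconditions, invariants and procedure bodies in the same manner.

We consider two extensions.

- **(O) Old values.** The postcondition of a procedure takes two states, $\mathit{post}(\sigma,\sigma')$. It can thus express a frame condition.
- **(R) Relational contracts for aligned calls.** Several runs may each take one call together. A relational precondition is checked on their current states. It need not then be assumed, and we do not add it to the hypotheses. The runs continue from new states, assumed to satisfy their ordinary postconditions and a relational postcondition over these new states. Each call belongs to at most one such group. The contract is itself verified as a relational property of the bodies.

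In every case, the conditions are built from universal quantifiers, conjunctions and implications from hypotheses. They therefore split into finitely many *obligations*, which are universally closed formulas

$$H_1\wedge\dots\wedge H_m\Rightarrow C.$$

The goal $C$ is an annotation. Each hypothesis is an annotation, a test, or an equation $\sigma'=\sigma$ or $\sigma'=\sigma[t/t']$ defining a state from an earlier one. States without a defining equation are *fresh*. Following the equations backwards from a state leads to a fresh state, its *base*.

**Lemma 5.** *Suppose that all annotations are positive assertions. From an obligation, one can compute an assertion over its fresh states that is satisfiable exactly when the obligation is invalid. Two states are adjacent in its agreement graph only if some hypothesis contains a comparison between states with these bases.*

*Proof.* Start from $H_1\wedge\dots\wedge H_m\wedge\neg C$. Name all ground terms by parameters, and let $W$ consist of the names of the written addresses. Also name the value of each state at each $a\in W$. Unnest the remaining terms, so that states are applied only in comparisons and in atoms $\sigma(z)=z'$, where $z,z'$ are variables or parameters.

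A defined state is its base with finitely many named updates. An atom $\sigma(z)=z'$ is thus equivalent to a case distinction mentioning only the base and parameters. A comparison at $z$ of two states with bases $\beta,\beta'$ is equivalent to

$$\bigvee_{a\in W}(z=a\wedge e_a=e_a')\ \vee\ \Big(\bigwedge_{a\in W}z\ne a\ \wedge\ \beta(z)=\beta'(z)\Big),$$

where $e_a,e_a'$ name their values at $a$. If $\beta=\beta'$, replace the last atom by *true*.

Make these substitutions and drop the defining equations of the states. Comparisons keep their polarity, so those coming from $\neg C$ are negative and give no edge. ∎

### 5.2 Limits of Automation

**Theorem 3 (Three Runs and Four Runs).** *Consider pointer programs whose annotations, including $\hat P$ and $\hat Q$, are positive assertions.*

1. *Suppose that no relational annotation has a long cycle in its agreement graph. Then validity of the verification conditions is decidable for the VCGen of [5], for its extension by (O) alone, and for its extension by (R) alone. The assumption always holds when properties and contracts relate at most three runs.*
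2. *For four runs, validity is undecidable already for the VCGen of [5].*

*Proof.* For (1), by Lemma 5 and Theorem 2, it suffices to show that the hypotheses of an obligation create no long cycle.

Without extensions, the only hypothesis that can contain a comparison is the relational precondition. It is applied to distinct fresh states.

With (O), each call may add an edge from its fresh result to one earlier base. Taken in order, these edges attach new leaves and create no cycle.

With (R), comparisons occur in the initial relational precondition and in the relational postconditions of aligned calls. These concern pairwise disjoint groups of fresh states. The graph is thus a disjoint union of graphs without long cycles.

For (2), take four skip commands, the assertion $\Phi$ of Section 3 as $\hat P$, and $\hat Q=\mathit{false}$. The conditions are valid exactly when $\Phi$ is unsatisfiable. ∎

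Combining (O) and (R) loses decidability, whichever VCGen is used. Give a procedure $y$ the two contracts of Example 1:

$$
\{\mathit{true}\}\ \mathbf{call}(y)\ \{\sigma=_{\bar A}\sigma'\},\qquad
\{\sigma_1=_A\sigma_2\}\ \mathbf{call}(y)\sim\mathbf{call}(y)\ \{\sigma_1'=_A\sigma_2'\}.\tag{4}
$$

A property is *modularly valid* if, for every address space and all parameter values, it holds for every body of $y$ that satisfies (4) for these values.

**Theorem 4 (Two Runs with Both Extensions).** *The modularly valid properties*

$$\{\hat P\}\ \mathbf{call}(y)\sim\mathbf{call}(y)\ \{\hat Q\},$$

*with $\hat P$ and $\hat Q$ positive and first-order, are not recursively enumerable. This remains true if bodies are restricted to sequences of assignments. Likewise, the two-run problems whose verification conditions under (O) and (R) are valid are not recursively enumerable.*

*Proof.* Given a domino system, let

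$$\hat P\triangleq\Theta_{00}(\sigma_1)\wedge\Theta_{10}(\sigma_2)\wedge\sigma_1=_A\sigma_2,\qquad\hat Q\triangleq\neg\big(\Theta_{01}(\sigma_1')\wedge\Theta_{11}(\sigma_2')\big).$$

Suppose that a body satisfying (4) violates the property. Then the states $(\sigma_{00},\sigma_{10},\sigma_{01},\sigma_{11})=(\sigma_1,\sigma_2,\sigma_1',\sigma_2')$ of the violating runs satisfy $\Phi$.

Conversely, take a model of $\Phi$. Let the body of $y$ assign the constant $\sigma_{01}(z)$ to $x_z$, for each $z\in A$. This body satisfies (4). By the agreements in $\Phi$, it maps $\sigma_{00}$ to $\sigma_{01}$ and $\sigma_{10}$ to $\sigma_{11}$, so it violates the property.

By Lemma 1, the property is therefore modularly valid exactly when the system tiles no torus.

For the last claim, let the body of $y$ be skip and align the two calls. The auxiliary conditions are valid, and the negation of the main condition is $\Phi$. ∎

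This limit also applies to self-composition.

**Corollary 1.** *No algorithm translates each property of Theorem 4 into a Hoare triple for one pointer program with positive annotations, so that its verification conditions are valid exactly when the property is modularly valid. This holds even if the translation may use (O) and arbitrary MSO separation hypotheses.*

*Proof.* These verification conditions are decidable by Theorem 3, so such a translation would contradict Theorem 4. ∎

## 6 Related Work

*Relational Property Verification.* Blatter et al. establish the soundness of the relational VCGen in [5], and add old values and relational contracts in [6]. Their results concern soundness rather than decidability. Our rule (R) is a restricted way of using relational contracts, so Theorem 3 makes no claim about the VCGen of [6]. The first statement of Theorem 4 applies to any method.

Agreement on regions is a standard ingredient of relational heap logics [2,3], from which we take this style of specification. MSO annotations for a single run are used in [14]. Alur and Černý [1] decide equivalence of single-pass list programs without annotations. Our programs may traverse the memory arbitrarily, but must be annotated.

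*Decidable Logics for Overlapping Structures.* The classical undecidability proofs for two unary functions compose the functions, for instance to state that they commute [8]. Definition 1 forbids this under quantifiers. Lemma 1 instead derives commutation from the familiar presentation of the plane symmetry group generated by four half-turns.

On the positive side, Klaedtke and Rueß [12] combine MSO on trees with cardinality constraints. Wies, Piskac and Kuncak [17] combine theories that share sets by projecting each onto cardinality constraints. Lemma 4 follows this plan when a partial function is shared as well. Its counting and connectivity conditions adapt the known description of Parikh images of context-free languages [10,16].

The closest results are those of Charatonik and Witkowski [9] and of Kotek, Veith and Zuleger [13]. The former decide finite satisfiability of two-variable logic with counting in the presence of two ranked forests. The latter combine that logic with an MSO formula whose entire vocabulary is interpreted with bounded tree-width. Their proof uses colorings and edge exchanges, as ours does.

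These logics are incomparable with ours. We have no additional binary relations, but we allow an MSO formula on each of several overlapping memories, with cycles and with no bound on their joint tree-width. To our knowledge, the threshold between three and four memories and the classification of agreement graphs are new.

## 7 Conclusion

Over finite address spaces, MSO descriptions of memories linked by agreements are decidable exactly when the agreement graph has no long cycle. For pointer programs with positive annotations, this makes the verification conditions of [5] decidable for three runs, and three is optimal. Old values and aligned relational contracts each preserve this result. Together, they close a cycle of length four with only two runs.

The proofs have not been mechanized, and the decision procedure inherits the non-elementary cost of MSO. Natural next steps are to find efficient fragments and to extend the procedure to an infinite address space.
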